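# Budgeted Prediction With Expert Advice: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amin, Kale, Tesauro and Turaga studied learning from $N$ experts of total cost $C$ when at most $B$ may be spent on advice in each of $T$ rounds. They proved that expected regret $O\big(\sqrt{\tfrac{C}{B}\log(N)T}\big)$ is achievable and that $\Omega\big(\sqrt{\tfrac{C}{B}T}\big)$ is unavoidable. We give a short, self-contained proof of both statements. The lower bound uses no information theory and covers all budgets at once. It follows from the identity $(\frac12-\varepsilon)(\frac12+\varepsilon)=\frac14-\varepsilon^2$ and the AM–GM inequality. The upper bound follows from a single one-round inequality.

## 1 Introduction

A system that predicts in real time often has more models available than it can afford to run. It must decide in each round which ones to evaluate, and it learns nothing about the rest. Amin, Kale, Tesauro and Turaga [1] modeled this as learning from expert advice with a price on each expert and a spending limit in each round. They determined the optimal regret up to a factor of order $\sqrt{\log N}$.

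Their proof draws on several outside results. The upper bound invokes the second-order regret bound for Multiplicative Weights. The lower bound uses the chain rule for KL-divergence, an estimate of the divergence between two coins, and Pinsker's inequality. It then averages over the identity of the best expert with Jensen's inequality. This covers $B\le C/2$, and larger budgets are handled by citing the full-information lower bound.

We prove their main theorem [1, Theorem 1] without any of these tools, in the following explicit form.

**Theorem 1** *Let $N\ge2$ experts have costs $c_h\le B$ with sum $C\ge B$, and let $T\ge 1$. Some online algorithm has expected regret at most $\sqrt{8\frac{C}{B}\log(N)T}$ on every loss sequence. Conversely, for every online algorithm there is a loss sequence on which its expected regret is at least $\frac1{64}\min\big\{T,\sqrt{\frac{C}{B}T}\big\}$.*

The conditions $N\ge 2$ and $c_h\le B$, and the minimum with $T$, are implicit in [1] and cannot be dropped. A single expert gives no regret, an unaffordable expert can force regret $T$, and regret never exceeds $T$.

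The main simplification is in the lower bound. As usual, we start from fair coins and make one expert slightly better. For the analysis, we also consider the mirror image in which that expert is slightly *worse*. The product of the two likelihood ratios depends only on how often the expert was queried, and not on what was observed. There are therefore no fluctuations to control, and the change of measure becomes an inequality that holds for each history separately.

## 2 Related work

Seldin et al. [13] proved upper and lower bounds for unit costs. Grouping experts into bins appears in [7] for unit costs and in [1] for general costs.

Our upper bound keeps the bins, the importance weights and the two moment calculations of [1], so the saving there is modest. We divide weights by $1+x$ instead of $e^x$ and follow the probability of one expert directly. This update amounts to exponential weights with a logarithmic loss estimate, which appears in Neu [12] and, for rewards, in Audibert and Bubeck [2]. The final telescoping step is standard, and the supermartingale in Section 6 is modeled on that of [12].

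The hard instance in our lower bound is that of Auer et al. [3]. The simplest analyses we know for such bandit problems are those of Garivier, Ménard and Stoltz [6] and of Lattimore and Szepesvári [8, Chapter 15]. From the former we borrow the use of a bounded random variable in place of an event. From the latter we borrow the idea of perturbing a least-sampled arm. Both analyses need the chain rule, a divergence computation, and an inequality that converts divergence into probability (Pinsker or Bretagnolle–Huber). Lemma 2 below replaces all three steps.

We know of no earlier use of that lemma, but it has relatives. The geometric mean of two distributions underlies Le Cam's method [9], whose interactive versions use a subadditivity theorem for Hellinger distance [5]. A product identity for transcript probabilities gives the cut-and-paste lemma of communication complexity [4]. Mannor and Tsitsiklis [11] also work with explicit likelihood ratios of coins. They pair factors within a single ratio and control the unpaired ones by a maximal inequality. Using the mirror image leaves no factor unpaired.

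## 3 Preliminaries

Let $\mathcal H$ be a set of $N\ge2$ experts with costs $c_h\in[0,B]$, where $0<B\le C:=\sum_h c_h$. An adversary fixes losses $\ell_t(h)\in[0,1]$ for $t=1,\dots,T$. (Section 6 allows it to adapt.) In round $t$ the learner queries a set $S_t$ of total cost at most $B$ and follows one expert $h_t\in S_t$. It then sees $\ell_t(h)$ for each $h\in S_t$. Its regret is

$$\mathrm{Regret}_T:=\sum_{t=1}^T\ell_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\ell_t(h).$$

Logarithms are natural, and $\mathbb E_t$ denotes expectation given $\ell_t$ and the first $t-1$ rounds.

## 4 Algorithm

Start with each expert in its own bin. As long as some two bins together cost at most $B$, merge them. Every resulting bin is affordable, and the number $R$ of bins satisfies

$$R\le 2C/B. \tag{1}$$

This is clear if $R=1$. Otherwise, arrange the bins in a cycle. Each of the $R$ consecutive pairs costs more than $B$, and these pair costs add up to $2C$.

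The learner keeps a distribution over experts and updates it multiplicatively, as in Weighted Majority [10]. Write $r_t(h)$ for the total mass that the distribution $q_t$ gives to the bin containing $h$.

---

**Algorithm 1** (parameter $\eta>0$)

Let $q_1$ be uniform on $\mathcal H$. For $t=1,\dots,T$:

1. Draw $h_t\sim q_t$, query its bin $S_t$, and follow $h_t$.
2. Set $x_t(h):=\eta\,\ell_t(h)/r_t(h)$ for $h\in S_t$, and $x_t(h):=0$ for $h\notin S_t$.
3. Set
$$q_{t+1}(h):=\frac1{Z_t}\cdot\frac{q_t(h)}{1+x_t(h)},\qquad\text{where } Z_t:=\sum_{g\in\mathcal H}\frac{q_t(g)}{1+x_t(g)}.$$

---

## 5 Analysis

Let $\bar\ell_t:=\sum_g q_t(g)\ell_t(g)=\mathbb E_t[\ell_t(h_t)]$. The following lemma says that, up to a second-order term, $1/q_t(h)$ shrinks in expectation whenever $h$ beats the learner.

**Lemma 1** *For every round $t$ and expert $h$,*
$$\mathbb E_t\left[\frac{q_t(h)}{q_{t+1}(h)}\right]\le 1-\eta\big(\bar\ell_t-\ell_t(h)\big)+\eta^2R.$$

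**Proof:** We have $Z_t\le1$, and $\frac1{1+x}\le\frac{1+x^3}{1+x}=1-x+x^2$ for $x\ge0$. Hence

$$\frac{q_t(h)}{q_{t+1}(h)}=Z_t\,x_t(h)+Z_t\le x_t(h)+\sum_g q_t(g)\big(1-x_t(g)+x_t(g)^2\big).$$

Expert $g$ is queried with probability $r_t(g)$, so $\mathbb E_t[x_t(g)]=\eta\ell_t(g)$ and $\mathbb E_t[x_t(g)^2]\le\eta^2/r_t(g)$. Take expectations above, and note that $\sum_g q_t(g)/r_t(g)=R$ because each bin contributes $1$. $\square$

This gives the first half of Theorem 1.

**Theorem 2** *With $\eta=\sqrt{\log(N)/(RT)}$, Algorithm 1 has expected regret at most $2\sqrt{R\log(N)T}\le\sqrt{8\frac CB\log(N)T}$.*

**Proof:** Let $h$ be the best expert. Lemma 1 and $\log y\le y-1$ give

$$\eta\,\mathbb E\big[\ell_t(h_t)-\ell_t(h)\big]\le\eta^2R+\mathbb E\left[\log\frac{q_{t+1}(h)}{q_t(h)}\right].$$

Summed over $t$, the logarithms telescope to $\log(Nq_{T+1}(h))\le\log N$. So the expected regret is at most $\eta RT+\log(N)/\eta$. Substitute $\eta$ and apply (1). $\square$

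## 6 Extensions

Nothing in this section is needed for Theorem 1.

**The constant.** The algorithm of [1] has $e^{-x}$ in place of $1/(1+x)$. For that update, $\log\frac{q_t(h)}{q_{t+1}(h)}\le x_t(h)+Z_t-1$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the calculation of Section 5 gives regret at most $\eta RT/2+\log(N)/\eta$. Optimizing $\eta$ recovers the explicit bound $2\sqrt{\frac CB\log(N)T}$ of [1, Theorem 2].

**Changing costs.** Lemma 1 concerns a single round, so the bins may be rebuilt every round. Suppose round $t$ has total cost $C_t$ and budget $B_t$, satisfying the assumptions of Section 3. Then $RT$ is replaced by a sum of bin counts, which is at most $2K$ for $K:=\sum_tC_t/B_t$. Tuning $\eta$ to $K$ gives expected regret at most $\sqrt{8K\log N}$, as in [1, Theorem 3].

**Adaptive adversaries.** Suppose $\ell_t$ may depend on earlier rounds, so that the best expert is random. Let $D_t(h):=\sum_{s\le t}(\bar\ell_s-\ell_s(h))$. By Lemma 1 and $1+y\le e^y$, the process $e^{\eta D_t(h)-\eta^2Rt}/q_{t+1}(h)$ is a supermartingale starting at $N$. Hence $\mathbb E[e^{\eta D_T(h)}]\le Ne^{\eta^2RT}$. Since $\mathbb E[\mathrm{Regret}_T]=\mathbb E[\max_hD_T(h)]$, convexity gives

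$$e^{\eta\,\mathbb E[\mathrm{Regret}_T]}\le\sum_h\mathbb E\big[e^{\eta D_T(h)}\big]\le N^2e^{\eta^2RT}.$$

With $\eta=\sqrt{2\log(N)/(RT)}$, the expected regret is at most $4\sqrt{\frac CB\log(N)T}$.

## 7 Lower Bound

We now prove the second half of Theorem 1. Each expert's advice is held constant (say, its own name), so only the observed losses carry information.

**Theorem 3** *For every online algorithm, possibly randomized, there is a sequence of losses in $\{0,1\}$ on which its expected regret is at least $\frac1{64}\min\big\{T,\sqrt{\frac CBT}\big\}$.*

**Proof:** Under $\mathbf P_0$, let all losses be independent fair coins. Let $Q_h$ be the number of rounds in which $h$ is queried. The budget guarantees $\sum_hc_hQ_h\le BT$.

Let $g$ be the expert followed most often in expectation under $\mathbf P_0$, and let $h^\star$ minimize $\mathbb E_0[Q_h]$ over $h\ne g$. Write $Q:=Q_{h^\star}$, and let $M$ be the number of rounds with $h_t\ne h^\star$. Then

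$$\mathbb E_0[M]\ge\frac T2\qquad\text{and}\qquad\mathbb E_0[Q]\le\frac{2BT}C. \tag{2}$$

The first inequality holds because, in expectation, $h^\star$ is followed no more often than $g$. The second holds because

$$C\,\mathbb E_0[Q]\le c_gT+\sum_{h\ne g}c_h\,\mathbb E_0[Q_h]\le 2BT.$$

Set $\varepsilon:=\frac18\min\big\{1,\sqrt{C/(BT)}\big\}$. Define $\mathbf P_-$ and $\mathbf P_+$ like $\mathbf P_0$, except that the losses of $h^\star$ have mean $\frac12-\varepsilon$ and $\frac12+\varepsilon$ respectively. A *history* $\omega$ lists the queried sets, the followed experts and the observed losses of all $T$ rounds. There are finitely many histories, and each determines $Q$ and $M$. Lemma 2 below shows that

$$\mathbf P_-(\omega)\ \ge\ \big(1-4\varepsilon^2Q(\omega)\big)\,\mathbf P_0(\omega)-\tfrac14\mathbf P_+(\omega).$$

Multiply by $M(\omega)$ and sum over $\omega$. Using $0\le M\le T$, then (2) and $\varepsilon^2\le C/(64BT)$, we get

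$$\mathbb E_-[M]\ \ge\ \mathbb E_0[M]-4\varepsilon^2T\,\mathbb E_0[Q]-\frac T4\ \ge\ \frac T2-\frac T8-\frac T4\ =\ \frac T8.$$

Since $h_t$ is independent of the losses of round $t$,

$$\mathbb E_-[\mathrm{Regret}_T]\ \ge\ \sum_{t=1}^T\mathbb E_-\big[\ell_t(h_t)-\ell_t(h^\star)\big]\ =\ \varepsilon\,\mathbb E_-[M]\ \ge\ \frac{\varepsilon T}8.$$

The losses are drawn independently of the algorithm's random seed. So some fixed loss sequence gives expected regret at least $\varepsilon T/8$, which is the claimed bound. $\square$

It remains to compare the three distributions.

**Lemma 2** *For every history $\omega$, we have $\mathbf P_-(\omega)+\frac14\mathbf P_+(\omega)\ge\big(1-4\varepsilon^2Q(\omega)\big)\mathbf P_0(\omega)$.*

**Proof:** The history $\omega$ occurs exactly when two independent events occur:

- the seed is such that the algorithm, fed the observations in $\omega$, makes the choices in $\omega$;
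- the losses recorded in $\omega$ take their recorded values.

The first event has the same probability under all three distributions. The probability of the second is a product with one factor per recorded loss, and only the $Q=Q(\omega)$ factors belonging to $h^\star$ depend on the distribution. Whether it equals $0$ or $1$, each of these losses contributes $(\frac12-\varepsilon)(\frac12+\varepsilon)$ to $\mathbf P_-(\omega)\mathbf P_+(\omega)$ and $\frac14$ to $\mathbf P_0(\omega)^2$. Therefore

$$\mathbf P_-(\omega)\,\mathbf P_+(\omega)=(1-4\varepsilon^2)^{Q}\,\mathbf P_0(\omega)^2. \tag{3}$$

By the AM–GM inequality,

$$\mathbf P_-(\omega)+\tfrac14\mathbf P_+(\omega)\ \ge\ \sqrt{\mathbf P_-(\omega)\mathbf P_+(\omega)}\ =\ (1-4\varepsilon^2)^{Q/2}\,\mathbf P_0(\omega).$$

Finally, $(1-4\varepsilon^2)^{Q/2}\ge(1-4\varepsilon^2)^{Q}\ge1-4\varepsilon^2Q$ by Bernoulli's inequality. $\square$

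## 8 Conclusion

Both halves of the theorem of Amin et al. follow from elementary inequalities and linearity of expectation. The upper bound needs one estimate of how an expert's probability changes in a round. The lower bound needs one rarely queried expert and the identity (3). Taking unit costs with $B=1$ shows that Section 7 also proves the classical $\Omega(\min\{T,\sqrt{NT}\})$ bound for multiarmed bandits. Taking $B=C$ gives the $\Omega(\sqrt T)$ bound for full information.
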